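# A Short Proof of the Oracle Inequalities for Multiple Regression by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussap (2023) states oracle inequalities for a penalized least squares estimator on tensorized bases. His main theorem bounds the risk in the norm weighted by the design, in a "compact case" and in a "general case". We give a short proof that rests on one elementary deviation inequality and one event. It yields the compact case in full, as well as the oracle inequality in empirical norm. It yields the general case under a condition on sums of two models, which holds for nested models and for designs comparable to a product measure. We do not prove the general case as it was stated, because that statement is false: already for the Hermite basis of $\mathbb R^2$, no estimator satisfies it. The threshold in our condition is optimal up to a logarithmic factor.

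**Keywords** nonparametric regression · model selection · oracle inequality · Hermite basis

## 1 Introduction

Let $n\ge2$ and let $(X_i,Y_i)$ be observations from the model

$$Y_i=b(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

The $X_i$ are independent, with unknown laws $\mu_i$ on $A=A_1\times\dots\times A_p\subset\mathbb R^p$. The errors are i.i.d., independent of the design, and have mean zero and known variance $\sigma^2$. The average $\mu:=\frac1n\sum_i\mu_i$ has a density with respect to a given measure $\nu=\nu_1\otimes\dots\otimes\nu_p$. One estimates $b$ by least squares on a space selected from the data, and asks for a risk in $\mathrm L^2(\mu)$ comparable to the best bias-variance trade-off.

Baraud (2000) solved the selection problem for a fixed design. With a random design, the remaining difficulty is to pass from the empirical norm to the $\mu$-norm. Baraud (2002) does so on a space containing all the models, for a density bounded from below. Cohen et al (2013) compare the two norms on one space by matrix concentration. For $p=1$, Comte and Genon-Catalot (2020) reach non-compact domains by discarding the models whose empirical Gram matrix is nearly singular.

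The closest work is Dussap (2023), whose Theorem 3 addresses $p\ge2$. We know of no other proof of that theorem. The argument uses three matrix tail bounds from Tropp (2012) and Gittens and Tropp (2011), a perturbation bound for inverses, and three families of events. The compact and general cases then require separate lemmas and separate choices of constants.

We replace all of this by Lemma 1 below, applied to sums of two models. The simplification comes from using this lemma even when the relative error that it gives exceeds one. It then controls the smallest eigenvalue of every empirical Gram matrix, however badly conditioned, and the probabilistic argument needs no distinction of cases. The proof quotes two results, both stated in Appendix A. One is the Golden–Thompson inequality. The other is the fixed design theorem of Baraud (2000), which Dussap also takes as given.

Sums of models cannot be avoided. In the display preceding his equation (25), Dussap applies a norm comparison, established on each single model, to the difference of two functions from different models. For $p\ge2$ the models are not nested, and this step is unjustified. Our proof repairs it in the compact case. In the general case we show that the conclusion itself fails, and we prove a corrected statement.

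**Outline of the paper** Section 2 recalls the estimator and Section 3 states the deviation bound. Section 4 contains the oracle inequalities and Section 5 the counterexample. Section 6 concludes, and the proofs are in Section 7.

**Notations**

- $\|\cdot\|_\pi$ is the norm of $\mathrm L^2(\pi)$, and $\|\cdot\|_\infty$ is the supremum norm on $A$.
- $\|t\|_n^2:=\frac1n\sum_it(X_i)^2$, with the same normalization for vectors of $\mathbb R^n$.
- $\preceq$ is the semidefinite order, and $N:=n/\log n$.

## 2 Projection estimator

For each $k\le p$, let $(\varphi^k_j)_{j\ge0}$ be an orthonormal basis of $\mathrm L^2(\nu_k)$. For $m\in\mathbb N_+^p$, the model $S_m$ is spanned by the products $\varphi_j:=\varphi^1_{j_1}\otimes\dots\otimes\varphi^p_{j_p}$ with $j\le m-1$ coordinatewise. Its dimension is $D_m:=m_1\cdots m_p$. Put

$$K_m:=\Big\|\sum_{j\le m-1}\varphi_j^2\Big\|_\infty,\qquad g_m:=\min_{t\in S_m,\ \|t\|_\nu=1}\|t\|_\mu^2,\qquad \hat g_m:=\min_{t\in S_m,\ \|t\|_\nu=1}\|t\|_n^2 .$$

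In Dussap's notation, $K_m=K_\nu^\infty(m)$, $1/g_m=\|\mathbf G_m^{-1}\|_{\rm op}$ and $1/\hat g_m=\|\widehat{\mathbf G}_m^{-1}\|_{\rm op}$.

Fix $\iota\in\{1,2\}$ and a deterministic set $\mathcal I\subset\mathbb N_+^p$, and define

$$\mathcal M_\alpha:=\{m\in\mathcal I: K_m\le\alpha N(g_m\wedge1)^\iota\},\qquad \widehat{\mathcal M}_\beta:=\{m\in\mathcal I: K_m\le\beta N(\hat g_m\wedge1)^\iota\}.$$

For $\mathcal I=\mathbb N_+^p$, these are Dussap's collections $\mathscr M^{(\iota)}_{n,\alpha}$ and $\widehat{\mathscr M}^{(\iota)}_{n,\beta}$. If $g_m=0$, then $\hat g_m=0$ almost surely. Indices with $g_m=0$ or $K_m=\infty$ therefore belong almost surely to neither collection, and we remove them from $\mathcal I$.

For $m\in\widehat{\mathcal M}_\beta$ we have $\hat g_m>0$. Hence $D_m\le n$, and $\|\mathbf Y-t\|_n$ has a unique minimizer $\hat b_m$ over $t\in S_m$. Given $\theta>0$, the estimator is

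$$\hat b:=\hat b_{\hat m},\qquad \hat m\in\operatorname*{arg\,min}_{m\in\widehat{\mathcal M}_\beta}\Big(-\|\hat b_m\|_n^2+(1+\theta)\sigma^2\frac{D_m}{n}\Big),\tag{1}$$

with $\hat b:=0$ if the collection is empty.

Throughout, $\mathbb E|\varepsilon_1|^q<\infty$ for some $q>6$, and $b\in\mathrm L^{2r}(\mu)$ for some $r\in(1,\infty]$. We write $r'$ for the conjugate exponent of $r$, and set

$$c:=10+6r',\qquad Q:=4^{p+1}\big(\|b\|^2_{\mathrm L^{2r}(\mu)}+\sigma^2\big).$$

## 3 Bound on the deviation of the empirical norm

For a space $S$ of functions on $A$, let $K(S)\le\infty$ be the smallest constant such that $\|u\|_\infty^2\le K(S)\|u\|_\mu^2$ on $S$. By Cauchy–Schwarz, $\|u\|_\infty^2\le K_m\|u\|_\nu^2$ on $S_m$, so that

$$K(S_m)\le K_m/g_m.\tag{2}$$

**Lemma 1** *Let $S$ have finite dimension $d\ge1$, with $K(S)<\infty$, and let $x>0$. With probability at least $1-2de^{-x}$,*

$$\forall u\in S,\qquad\big|\|u\|_n^2-\|u\|_\mu^2\big|\le\Big(\frac12+\frac{2xK(S)}{n}\Big)\|u\|_\mu^2 .$$

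This is a bound of matrix Bernstein type, and we do not claim it as new. We prove it by the trace method of Ahlswede and Winter (2002), with the compensating term placed inside the exponential as in Oliveira (2010). The next lemma collects what we need from it.

**Lemma 2** *There is an event $\Omega$, determined by the design, with $\mathbb P[\Omega^c]\le4^{p+1}n^{-3r'}$, on which the following hold.*

1. *If $\alpha\le\frac{\beta}{16}\wedge\frac1{4c}$, then $\mathcal M_\alpha\subset\widehat{\mathcal M}_\beta$.*
2. *If $\beta\le\frac1{4c}$, then $\widehat{\mathcal M}_\beta\subset\mathcal M_{4\beta}$.*
3. *If $m,m'\in\widehat{\mathcal M}_\beta$ and $K(S_m+S_{m'})\le\frac N{4c}$, then $\|u\|_\mu^2\le4\|u\|_n^2$ for all $u\in S_m+S_{m'}$.*

## 4 Adaptive estimator

For a collection $\mathcal M$, write

$$\operatorname{Opt}(\mathcal M):=\inf_{m\in\mathcal M}\Big(\inf_{t\in S_m}\|b-t\|_\mu^2+\sigma^2\frac{D_m}{n}\Big),$$

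which is $+\infty$ if $\mathcal M$ is empty. The constants $C(\theta)$ and $\Sigma(\theta,q)$ are those of Theorem 4 in Appendix A, as in Dussap (2023).

**Theorem 1** *For all $\beta>0$ and $0<\alpha\le\frac\beta{16}\wedge\frac1{4c}$,*

$$\mathbb E\|b-\hat b\|_n^2\le C(\theta)\operatorname{Opt}(\mathcal M_\alpha)+\sigma^2\frac{\Sigma(\theta,q)}{n}+\frac{Q}{n^3}.$$

This contains Theorem 2 of Dussap (2023). For the $\mu$-norm, we introduce

$$\mathcal M^*:=\Big\{m\in\mathcal M_\alpha:\ K(S_m+S_{m'})\le\frac N{4c}\ \text{ for all } m'\in\mathcal M_{4\beta}\Big\}.\tag{3}$$

This set enters only the bound. The estimator is still (1).

**Theorem 2** *For every design, all $0<\beta\le\frac1{4c}$ and all $0<\alpha\le\frac\beta{16}$,*

$$\mathbb E\|b-\hat b\|_\mu^2\le\big(18+16C(\theta)\big)\operatorname{Opt}(\mathcal M^*)+16\sigma^2\frac{\Sigma(\theta,q)}{n}+\frac{10Q}{n^2}.\tag{4}$$

**Corollary 1** *Assume one of the following.*

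- **Compact case.** *$\frac{d\mu}{d\nu}\ge f_0>0$ on $A$. Put $\rho:=1\vee f_0^{-1}$.*
- **Nested case.** *The spaces $S_m$, $m\in\mathcal I$, are totally ordered by inclusion. Put $\rho:=1$.*
- **Product case.** *$\pi\le\mu\le\rho\pi$ for some $\rho\ge1$ and some product $\pi=\pi_1\otimes\dots\otimes\pi_p$ of finite measures.*

*If $0<\beta\le\frac1{20c\rho}$ and $0<\alpha\le\frac\beta{16}$, then $\mathcal M^*=\mathcal M_\alpha$, so that (4) holds with $\operatorname{Opt}(\mathcal M_\alpha)$.*

*Remark 1* For $\mathcal I=\mathbb N_+^p$ and $\iota=1$, the first item is the whole compact case of Dussap's Theorem 3. The estimator, the oracle collection and the moment assumptions are the same. As required there, the threshold for $\beta$ depends only on $(f_0,r')$, and the threshold for $\alpha$ depends on nothing beyond $(\beta,r')$. The remainder is $O(n^{-2})$, where the theorem asks for some exponent larger than one. No upper bound on $d\mu/d\nu$ is used.

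*Remark 2* For $\iota=2$, the other two items give the conclusion of Dussap's general case. The nested case covers every design when $p=1$, and the isotropic models $m=(k,\dots,k)$ for any $p$. The product case allows all anisotropic models. It covers i.i.d. covariates with independent coordinates, such as the Gaussian and Laplace designs of his simulations. Both items also hold for the larger collections given by $\iota=1$.

## 5 Counterexample in the general case

The general case of Dussap's Theorem 3 takes $\iota=2$ and $\mathcal I=\mathbb N_+^p$, and assumes of the design only that $d\mu/d\nu$ is bounded. It asserts that, for small enough $\beta$ and $\alpha$,

$$\mathbb E\|b-\hat b\|_\mu^2\le C\operatorname{Opt}(\mathcal M_\alpha)+C'\sigma^2\frac{\Sigma(\theta,q)}n+R_n,\qquad R_n=o(1/n).\tag{5}$$

The thresholds, the constants and $R_n$ depend on $(\mu,b)$ only through $\|d\mu/d\nu\|_\infty$ and $\|b\|_{\mathrm L^{2r}(\mu)}$. The thresholds and the constants $C,C'$ do not depend on $\sigma$.

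In this section, $\iota=2$, $\nu$ is the Lebesgue measure on $A=\mathbb R^2$, and the basis is the tensorized Hermite basis. The $X_i$ are i.i.d. and the errors are $\mathcal N(0,\sigma^2)$.

**Theorem 3** *Let $r\in(1,\infty]$ and $\frac1{3-1/r}<s<\frac12$. There is $c_r>0$, depending only on $r$, with the following property. For all $\alpha,\sigma>0$ and all large $n$, there exist a law $\mu$ and functions $b_1\in S_{(2,1)}$, $b_2\in S_{(1,2)}$ such that*

$$\Big\|\frac{d\mu}{d\nu}\Big\|_\infty=\|b_1\|_{\mathrm L^{2r}(\mu)}=\|b_2\|_{\mathrm L^{2r}(\mu)}=1,\qquad (2,1),(1,2)\in\mathcal M_\alpha,$$

*and every estimator $\tilde b$ satisfies*

$$\max_{k=1,2}\mathbb E_{b_k}\|b_k-\tilde b\|_\mu^2\ge c_r\,n^{-1+s/r}.$$

For both functions, $\operatorname{Opt}(\mathcal M_\alpha)\le2\sigma^2/n$. So (5) would bound both risks by $C_1\sigma^2/n+o(1/n)$, with $C_1$ independent of $n$ and $\sigma$. This contradicts Theorem 3 for every $\sigma$ when $r<\infty$, and for small $\sigma$ when $r=\infty$. For example, $r=2$ and $s=4/9$ give a risk of order at least $n^{-7/9}$ instead of $n^{-1}$.

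Dussap's standing invertibility assumption holds in this example. A nonzero element of $S_m$ vanishes only on a Lebesgue null set, so $\widehat{\mathbf G}_m$ is almost surely invertible whenever $D_m\le n$.

*Remark 3* The example also satisfies $K(S_{(2,1)}+S_{(1,2)})\le C_0n$ for an absolute constant $C_0$. Taking $\mathcal I=\{(2,1),(1,2)\}$ shows that Theorem 2 becomes false if the threshold $n/(4c\log n)$ in (3) is raised to $C_0n$.

*Remark 4* The law $\mu$ varies with $n$, which the non-asymptotic claim (5) allows. Letting the constants depend on the whole law would not save the claim: for $r<\infty$, Appendix B gives a counterexample with a single fixed $\mu$.

The proof uses Le Cam's two-point method (see Tsybakov 2009, Chapter 2). Arlot and Bartlett (2011) found a similar contrast between nested and non-nested models for margin adaptivity in classification.

## 6 Concluding remark

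One deviation inequality is enough to carry the fixed design oracle inequality over to a random design. The quantity that governs the transfer is $K(S_m+S_{m'})$. A lower bound on the density controls it, and so does a nested or product structure. A constraint on each Gram matrix separately does not, even with the squared operator norm. We have not optimized the numerical thresholds, and we leave open the logarithmic gap in Remark 3.

## 7 Proofs

### 7.1 Proofs of Section 3

*Proof (Lemma 1)* Write $K=K(S)$, and let $\psi=(\psi_1,\dots,\psi_d)^\top$ be a $\mu$-orthonormal basis of $S$. For $z\in A$, the definition of $K$ applied to $u=\psi(z)^\top\psi$ gives $|\psi(z)|^2\le K$. Hence $Z_i:=\psi(X_i)\psi(X_i)^\top/K$ satisfies $0\preceq Z_i\preceq I$, and so does $M_i:=\mathbb EZ_i$. Fix a sign and put

$$W_i:=\pm\tfrac12(Z_i-M_i)-\tfrac14M_i .$$

Then $\|W_i\|_{\rm op}\le1$ and

$$\mathbb EW_i^2=\tfrac14\mathbb EZ_i^2-\tfrac3{16}M_i^2\preceq\tfrac14M_i=-\mathbb EW_i .$$

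Since $e^y\le1+y+y^2$ on $[-1,1]$, it follows that $\mathbb Ee^{W_i}\preceq I$. The Golden–Thompson inequality and independence give

$$\mathbb E\operatorname{Tr}e^{W_1+\dots+W_k}\le\mathbb E\operatorname{Tr}\big(e^{W_1+\dots+W_{k-1}}\,\mathbb Ee^{W_k}\big)\le\mathbb E\operatorname{Tr}e^{W_1+\dots+W_{k-1}}\le\dots\le d.$$

By Markov's inequality, $\sum_iW_i\preceq xI$ with probability at least $1-de^{-x}$. For $u=a^\top\psi$ we have $|a|^2=\|u\|_\mu^2$ and

$$a^\top\Big(\sum_iW_i\Big)a=\frac n{2K}\Big(\pm\big(\|u\|_n^2-\|u\|_\mu^2\big)-\tfrac12\|u\|_\mu^2\Big).$$

A union bound over the two signs finishes the proof. □

*Proof (Lemma 2)* The set $\mathcal J:=\{m\in\mathcal I:D_m\le n\}$ has at most $\sum_{m\in\mathbb N_+^p}(n/D_m)^2=\zeta(2)^pn^2\le2^pn^2$ elements. Let $\Omega$ be the event that, for all $m,m'\in\mathcal J$ with $K(S_m+S_{m'})<\infty$,

$$\forall u\in S_m+S_{m'},\qquad\big|\|u\|_n^2-\|u\|_\mu^2\big|\le\Big(\frac12+\frac{cK(S_m+S_{m'})}{N}\Big)\|u\|_\mu^2 .\tag{6}$$

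Lemma 1, with $d\le2n$ and $x=(5+3r')\log n$, gives

$$\mathbb P[\Omega^c]\le4^pn^4\cdot4n\cdot n^{-5-3r'}=4^{p+1}n^{-3r'}.$$

We now work on $\Omega$. Since $\widehat{\mathcal M}_\beta\subset\mathcal J$, item 3 is immediate from (6).

Take $m'=m\in\mathcal J$. By (2), the factor in (6) is at most $\tau:=\frac12+cK_m/(Ng_m)$. Minimizing over $\|u\|_\nu=1$ gives $(1-\tau)g_m\le\hat g_m\le(1+\tau)g_m$, the lower bound being trivial if $\tau>1$. In other words,

$$|\hat g_m-g_m|\le\frac{g_m}2+\frac{cK_m}N.\tag{7}$$

For item 1, let $m\in\mathcal M_\alpha$. We have $D_mg_m\le\sum_{j\le m-1}\|\varphi_j\|_\mu^2\le K_m$, so $D_m\le\alpha N\le n$ and $m\in\mathcal J$. As $cK_m/N\le g_m/4$, (7) gives $g_m\le4\hat g_m$. Thus $m\in\widehat{\mathcal M}_{16\alpha}\subset\widehat{\mathcal M}_\beta$.

For item 2, let $m\in\widehat{\mathcal M}_\beta$. As $cK_m/N\le\hat g_m/4$, (7) gives $\hat g_m\le2g_m$. Thus $m\in\mathcal M_{4\beta}$. □

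### 7.2 Proofs of Section 4

Put $V:=\|b\|_n^2+\|\boldsymbol\varepsilon\|_n^2$. By Jensen's inequality, the $\mathrm L^r(\mathbb P)$-norm of $\|b\|_n^2$ is at most $\|b\|^2_{\mathrm L^{2r}(\mu)}$. Since the errors are independent of $\Omega$, Hölder's inequality yields

$$\mathbb E[V\mathbf 1_{\Omega^c}]\le\|b\|^2_{\mathrm L^{2r}(\mu)}\mathbb P[\Omega^c]^{1/r'}+\sigma^2\mathbb P[\Omega^c]\le Q/n^3.\tag{8}$$

*Proof (Theorem 1)* Fix $m\in\mathcal M_\alpha$ and $t\in S_m$. On $\Omega$ we have $m\in\widehat{\mathcal M}_\beta$. Apply Theorem 4 conditionally on the design, and use $\mathbb E\|b-t\|_n^2=\|b-t\|_\mu^2$:

$$\mathbb E\big[\|b-\hat b\|_n^2\mathbf 1_\Omega\big]\le C(\theta)\Big(\|b-t\|_\mu^2+\sigma^2\frac{D_m}n\Big)+\sigma^2\frac{\Sigma(\theta,q)}n .$$

At the design points, $\hat b=\Pi\mathbf Y$ for some orthogonal projector $\Pi$ of $\mathbb R^n$. Hence $\|b-\hat b\|_n^2=\|b-\Pi b\|_n^2+\|\Pi\boldsymbol\varepsilon\|_n^2\le V$, and (8) bounds the contribution of $\Omega^c$. Take the infimum over $m$ and $t$. □

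*Proof (Theorem 2)* Fix $m\in\mathcal M^*$ and $t\in S_m$. On $\Omega$, items 1 and 2 of Lemma 2 give $m\in\widehat{\mathcal M}_\beta$ and $\hat m\in\mathcal M_{4\beta}$. By (3), item 3 applies to $t-\hat b\in S_m+S_{\hat m}$, so

$$\|b-\hat b\|_\mu^2\le2\|b-t\|_\mu^2+8\|t-\hat b\|_n^2\le2\|b-t\|_\mu^2+16\|b-t\|_n^2+16\|b-\hat b\|_n^2 .$$

On $\Omega^c$ we use $\|b-\hat b\|_\mu^2\le2\|b\|_\mu^2+2\|\hat b\|_\infty^2$. Either $\hat b=0$, or

$$\|\hat b\|_\infty^2\le\frac{K_{\hat m}}{\hat g_{\hat m}}\|\hat b\|_n^2\le\beta N\|\mathbf Y\|_n^2\le3\beta nV.$$

Taking expectations and using (8), we get

$$\mathbb E\|b-\hat b\|_\mu^2\le18\|b-t\|_\mu^2+16\,\mathbb E\|b-\hat b\|_n^2+\frac{2Q}{n^3}+\frac{6\beta Q}{n^2}.$$

Now (4) follows from Theorem 1, because $\mathcal M^*\subset\mathcal M_\alpha$ and $18/n+6\beta\le10$. □

*Proof (Corollary 1)* Let $m\in\mathcal M_\alpha$, $m'\in\mathcal M_{4\beta}$ and $u\in S_m+S_{m'}$. By the definition of the collections and (2), both $K_m+K_{m'}$ and $K(S_m)+K(S_{m'})$ are at most $5\beta N$. Since $5\rho\beta\le\frac1{4c}$, it suffices to show that $\|u\|_\infty^2\le5\rho\beta N\|u\|_\mu^2$.

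• *Compact case.* Expand $u$ on the $\varphi_j$ that belong to $S_m$ or to $S_{m'}$. Cauchy–Schwarz gives $\|u\|_\infty^2\le(K_m+K_{m'})\|u\|_\nu^2\le5\beta N\|u\|_\mu^2/f_0$.

• *Nested case.* The function $u$ lies in $S_m$ or in $S_{m'}$, and the bound follows.

• *Product case.* For each $k$, orthogonalize $(\varphi_j^k)_{j<m_k\vee m_k'}$ with respect to $\pi_k$ by Gram–Schmidt, without normalizing, so that null functions are allowed. The tensor products $\psi_j$ of the resulting functions are pairwise $\pi$-orthogonal. Those with $j\le m-1$ span $S_m$, and likewise for $m'$. Splitting the expansion of $u$ gives $u=v+v'$, with $v\in S_m$ and $v'\in S_{m'}$ orthogonal in $\mathrm L^2(\pi)$. Therefore

$$\|u\|_\infty^2\le\big(K(S_m)+K(S_{m'})\big)\big(\|v\|_\mu^2+\|v'\|_\mu^2\big)\le5\rho\beta N\|u\|_\pi^2\le5\rho\beta N\|u\|_\mu^2 .\qquad\square$$

### 7.3 Proofs of Section 5

Nothing in this subsection is used for the oracle inequalities.

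**Lemma 3** *Let the $X_i$ be i.i.d. and the errors $\mathcal N(0,\sigma^2)$. Suppose that $\mu(E)=1/n$, and that $b_1,b_2\in\mathrm L^2(\mu)$ satisfy $n\int_{E^c}(b_1-b_2)^2d\mu\le\sigma^2/8$. Then every estimator satisfies*

$$\max_k\mathbb E_{b_k}\|b_k-\tilde b\|_\mu^2\ge\frac1{64}\|b_1-b_2\|_\mu^2.$$

*Proof* The design misses $E$ with probability $(1-1/n)^n\ge1/4$. Together with Markov's inequality, this shows that $\sum_i(b_1-b_2)^2(X_i)\le\sigma^2$ with probability at least $1/8$. For such a design, the two conditional laws of $\mathbf Y$ have Kullback divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So the minimum $\mathbb P_{b_1}\wedge\mathbb P_{b_2}$ of the two laws of the data has mass at least $1/16$. Integrate against it the inequality $\|b_1-\tilde b\|_\mu^2+\|b_2-\tilde b\|_\mu^2\ge\frac12\|b_1-b_2\|_\mu^2$. □

*Proof (Theorem 3)* Let $w(x):=e^{-|x|^2/2}$, so that $S_{(2,1)}=\operatorname{Span}(w,x_1w)$ and $S_{(1,2)}=\operatorname{Span}(w,x_2w)$. Put $\eta:=n^{-s}$ and

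$$T_\eta:=\{x\in[0,1]^2:|x_1-x_2|\le\eta\},\qquad E_\delta:=\{x\in[0,1]^2:|x_1-x_2|\ge1-\sqrt\delta\}.$$

The vertical sections of the strip $T_\eta$ have length between $\eta$ and $2\eta$. The two corners that form $E_\delta$ have total area $\delta$. Take $E:=E_{1/n}$, which is disjoint from $T_\eta$ for large $n$. Let $\mu$ be uniform on $T_\eta\cup E\cup F$, where $F:=[n,n+\ell]^2$ and $\ell\le1$ is chosen to make the total area one. This law is symmetric in the two coordinates, and $w\le e^{-n^2}$ on $F$.

Let $b_k:=Lx_kw$, with $L>0$ such that $\|b_k\|_{\mathrm L^{2r}(\mu)}=1$. For $r<\infty$, the integral $\int|x_kw|^{2r}d\mu$ is of order $\eta$, the contributions of $E$ and $F$ being $o(\eta)$. For $r=\infty$, the norm of $x_kw$ is of order one. In both cases $L^2\asymp n^{s/r}$, with constants that depend only on $r$.

*Both models belong to $\mathcal M_\alpha$.* For $t=(a_0+a_1x_1)w$,

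$$\|t\|_\mu^2\ge e^{-2}\eta\int_0^1(a_0+a_1y)^2\,dy\gtrsim\eta\|t\|_\nu^2 .$$

So for $m=(2,1)$, and by symmetry for $m=(1,2)$, we have $K_m/(g_m\wedge1)^2=O(n^{2s})=o(N)$.

*Lemma 3 applies.* Since $1+s/r-3s<0$,

$$n\int_{E^c}(b_1-b_2)^2d\mu\le nL^2\big(2\eta^3+e^{-2n^2}\big)\longrightarrow0 .$$

On $E$ we have $|x_1-x_2|\ge1/2$ and $w^2\ge e^{-2}$. Hence $\|b_1-b_2\|_\mu^2\ge L^2/(4e^2n)$, and Lemma 3 gives the result. □

*Proof (Remark 3)* An element of $S_{(2,1)}+S_{(1,2)}$ has the form $u=hw$ with $h$ affine. Both $T_\eta$ and $E$ have area at least $1/n$. So $e^2n\|u\|_\mu^2$ is at least the sum of the averages of $h^2$ over these two sets. This quadratic form in the three coefficients of $h$ converges to

$$\int_0^1h(y,y)^2dy+\tfrac12\big(h(0,1)^2+h(1,0)^2\big),$$

which is positive definite. Thus $\|u\|_\infty^2\le C_0n\|u\|_\mu^2$ for large $n$. □

## A Quoted results

**Theorem 4 (Baraud 2000, Corollary 3.1)** *Let the design be deterministic, and let $\mathbb E|\varepsilon_1|^q<\infty$ with $q>6$. Let $\mathcal M\subset\mathbb N_+^p$ be finite and nonempty, and suppose that $\|\cdot\|_n$ is a norm on $S_m$ for each $m\in\mathcal M$. If $\hat m$ minimizes the criterion in (1) over $\mathcal M$, then*

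$$\mathbb E\|b-\hat b_{\hat m}\|_n^2\le C(\theta)\inf_{m\in\mathcal M}\Big(\inf_{t\in S_m}\|b-t\|_n^2+\sigma^2\frac{D_m}n\Big)+\sigma^2\frac{\Sigma(\theta,q)}n,$$

*where, for some constant $C'(\theta,q)$,*

$$C(\theta)=(2+8/\theta)(1+\theta),\qquad\Sigma(\theta,q)=C'(\theta,q)\frac{\mathbb E|\varepsilon_1|^q}{\sigma^q}\sum_{m\in\mathbb N_+^p}D_m^{2-q/2}.$$

The constants are written as in Dussap (2023). The series factorizes as $\zeta(q/2-2)^p$, so its convergence needs no divisor bound.

**Theorem 5 (Golden 1965; Thompson 1965)** *For real symmetric matrices $H$ and $W$ of the same size, $\operatorname{Tr}e^{H+W}\le\operatorname{Tr}(e^He^W)$.*

## B A counterexample with a fixed design law

**Proposition 1** *In the setting of Theorem 3, let $r<\infty$. There is a single law $\mu$ for which the conclusions hold along a sequence $n\to\infty$, with two changes. The indices become $(d+1,1)$ and $(1,d+1)$ for some $d\le\log n$, and the lower bound becomes $n^{-1+s/r-o(1)}$.*

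This again contradicts (5), whose right-hand side is then $O(\log n/n)$.

*Proof* For a large integer $d$, put $n=n(d):=\lceil d^{d/8}\rceil$ and $\eta:=n^{-s}$. Then $d\le\log n$ and $e^{O(d)}=n^{o(1)}$. Let $T^d$ and $E^d$ be the images of $T_\eta$ and $E_{1/(nd)}$ under $x\mapsto\sqrt d\,(x+(1,1))$, and let $U_d:=T^d\cup E^d$. The area of $E^d$ is $1/n$, and that of $U_d$ is at most $3d\eta$, which tends to zero. Choose $d_1<d_2<\cdots$ growing so fast that:

- the sets $U_{d_i}$ have total area less than one;
- for each $j$, those with $i<j$ lie in $[0,d_j^{1/4}]^2$;
- for each $j$, those with $i>j$ have total area at most $n(d_j)^{-4}$.

Let $\mu$ be uniform on $[0,\ell]^2\cup\bigcup_iU_{d_i}$, with $\ell\le1$ chosen to make the total area one.

Fix $d=d_j$, write $y=x/\sqrt d$, and let $u_k:=y_k^dw$. We have $|u_k|\le1$ everywhere and $u_k^2\le d^{-d/2}$ on $[0,d^{1/4}]^2$. Therefore $\int_{U_d^c}u_k^2\,d\mu=O(n^{-4})$. On $U_d$ we have $y\in[1,2]^2$, so

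$$u_k\ge e^{-4d},\qquad e^{-4d}|y_1-y_2|\le|u_1-u_2|\le d2^d|y_1-y_2| .$$

Normalize $b_k:=Lu_k$ in $\mathrm L^{2r}(\mu)$. These bounds give $L^2=n^{s/r+o(1)}$ and

$$n\int_{(E^d)^c}(b_1-b_2)^2d\mu\le n^{1+s/r-3s+o(1)}\to0,\qquad\|b_1-b_2\|_\mu^2\ge n^{-1+s/r-o(1)} .$$

Lemma 3 yields the lower bound.

It remains to check that $m=(d+1,1)$ lies in $\mathcal M_\alpha$; the other index follows by symmetry. An element of $S_m$ is $t=P(y_1)w$ with $\deg P\le d$. The Legendre polynomial of degree $i$ is bounded in absolute value by $(1+2|z|)^i$ at every real $z$. Expanding $P$ in the Legendre basis of $[1,2]$ thus gives

$$P(z)^2\le(d+1)^2(7+4|z|)^{2d}\int_1^2P^2,\qquad z\in\mathbb R.$$

Integrating against $e^{-dz^2}$, we obtain $\|t\|_\nu^2\le e^{O(d)}\int_1^2P^2$. Integration over $T^d$ gives $\|t\|_\mu^2\ge\eta e^{-8d}\int_1^2P^2$. Hence $g_m\ge n^{-s-o(1)}$. The Hermite functions are bounded by one, so $K_m\le d+1$. It follows that $K_m/(g_m\wedge1)^2\le n^{2s+o(1)}=o(N)$. □

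## References

Ahlswede R, Winter A (2002) Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory* 48(3):569–579

Arlot S, Bartlett PL (2011) Margin-adaptive model selection in statistical learning. *Bernoulli* 17(2):687–713

Baraud Y (2000) Model selection for regression on a fixed design. *Probability Theory and Related Fields* 117(4):467–493

Baraud Y (2002) Model selection for regression on a random design. *ESAIM: Probability and Statistics* 6:127–146

Cohen A, Davenport MA, Leviatan D (2013) On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics* 13(5):819–834

Comte F, Genon-Catalot V (2020) Regression function estimation as a partly inverse problem. *Annals of the Institute of Statistical Mathematics* 72(4):1023–1054

Dussap F (2023) Nonparametric multiple regression by projection on non-compactly supported bases. *Annals of the Institute of Statistical Mathematics* 75. Preprint hal-03506635. Statements and numbering are cited from the author's manuscript

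Gittens A, Tropp JA (2011) Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513

Golden S (1965) Lower bounds for the Helmholtz function. *Physical Review* 137:B1127–B1128

Oliveira RI (2010) Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability* 15:203–212

Thompson CJ (1965) Inequality with applications in statistical mechanics. *Journal of Mathematical Physics* 6:1812–1813

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4):389–434

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer, New York
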